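# THE COST OF REGRET-BASED FEEDBACK: TREE-STRUCTURED SAMPLING WHEN MISTAKES SURFACE LATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many environment steps tree-structured sampling needs to recover regret-based feedback when a wrong action ends an episode only after a delay. We consider deterministic tasks of horizon $H$ in which the sampling policy preserves optimality at each step with at least constant probability. Any step-dependent bound on the distribution of delays defines a *load* $L$, which measures how many mistakes can be pending at one time. In the stationary case, $L$ is proportional to the mean delay. We prove that the minimax cost of finding an optimal continuation is at least $\max\{H,e^L/2\}$. For every $\varepsilon>0$, it is at most a constant times the smaller of $H^{O(1)}e^{(1+\varepsilon)L}$ and $H^{1+\varepsilon}e^{O(L)}$. The cost is therefore polynomial exactly when $L=O(\log H)$, and almost linear when delays have finite mean. The sampler uses no value function or process reward, and the environment may behave arbitrarily between a mistake and its discovery. In contrast, prescribed rollout trees and sequential Monte Carlo can need $e^{\Omega(\sqrt H)}$ steps when $L<3$. For binary returns, the sampler recovers exact regret-based advantages and identifies the action that first made success unreachable.

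## 1 INTRODUCTION

A language-model agent can make a mistake long before anything visibly goes wrong. It may delete a file and continue for many steps before a tool needs that file. The resulting failure does not show which action was responsible. Deciding this requires knowing whether success was still achievable at each earlier prefix.

**RegPO** (Anonymous, 2027) addresses this question by sampling a rollout tree and backing up the best return below each action. Its analysis shows that sufficiently accurate feedback of this kind turns exponential learning time into polynomial learning time on the *Hard-Safe tree*. It leaves open the cost of obtaining the feedback. Its coverage bound concerns independent continuations, whose success probability decays exponentially with the horizon. Its recursively branched trees do find the optimal continuation, but they are exponentially large. With ten branches, twenty Hard steps and per-step success probability $0.72$, one tree contains more than $10^{17}$ actions in expectation.

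In this paper, we ask when such feedback can be obtained at polynomial cost. The Hard-Safe tree is an easy extreme, because every mistake terminates at once and can simply be retried. At the other extreme, all mistakes remain hidden until the last step. We settle the question for every pattern of delays between these extremes.

The answer is governed by the *load* $L$, the largest total weight of mistakes that have been made but have not yet forced termination. For example, suppose that the odds of a mistake are $\alpha$ per step. Independent rollouts need about $(1+\alpha)^H$ attempts, whereas $L\le\alpha\cdot(\text{mean delay})$. Theorem 1 shows that the logarithm of the minimax cost is always of order $L+\log H$. It equals $(1+o(1))\max\{L,\log H\}$ whenever either term dominates.

The main difficulty is that backtracking favors the most harmful mistakes. A mistake with a long delay may lead to a region where nothing fails for many steps. Every retry gives such a mistake another chance to be selected, and this bias can compound across time scales. We construct a nested sampler whose total bias is arbitrarily small. We then use a potential function to show that each pending mistake is paid for essentially once.

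Section 3 states these results and their consequences for credit assignment. Section 4 compares the sampler with existing rollout constructions. Earlier work is discussed in Section C, and all proofs are in Section D.

## 2 PRELIMINARIES

**Problem setup.** A deterministic task is a finite tree of interaction prefixes with root $\xi_0$ and depth at most $H$. Step $s$ leads from depth $s$ to depth $s+1$, and each leaf has a return in $[0,1]$. Let $V^\star(\xi)$ be the largest return below $\xi$, and let $Q^\star(\xi,a):=V^\star(\xi a)$. The regret-based advantage is $A^\star(\xi,a):=Q^\star(\xi,a)-V^\star(\xi)$.

A prefix is *viable* if $V^\star(\xi)=V^\star(\xi_0)$ and *doomed* otherwise. A *mistake* is an action leading from a viable prefix to a doomed one. The *reach* $h(\xi)$ of a doomed prefix is the largest depth in its subtree. For a viable prefix, we set $h(\xi):=H+1$.

**Tree-structured sampling.** Fix a sampling policy $\pi$. A *query* resets the environment to a previously seen nonterminal prefix $\xi$ and draws an independent child from $\pi(\cdot\mid\xi)$. The sampler observes the child, whether it is terminal, and its return if so. It does not observe viability or reach. Queries may be chosen adaptively.

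Throughout, $q\in(0,1/2]$ is a fixed constant, and logarithms are natural unless a base is shown.

**Definition 1** (Delay profile and load)**.** *A delay profile is an array $w(s,t)\in[0,\log(1/q)]$, $0\le s<t\le H$, that is nonincreasing in $t$. A task obeys $w$ if, at every viable nonterminal prefix of depth $s$, the sampled child $\xi'$ satisfies*

$$\mathbb P(\xi'\text{ is viable})\ \ge\ e^{-w(s,t)}\,\mathbb P\big(h(\xi')\ge t\big)\qquad(s<t\le H).\tag{1}$$

*The load of $w$ is*

$$L:=\max_{0\le t\le H}L(0,t),\qquad\text{where}\qquad L(s,t):=\sum_{u=s}^{t-1}w(u,t).$$

Thus $e^{w(s,t)}-1$ bounds the odds of making a mistake at step $s$ that can survive to depth $t$. Taking $t=s+1$ shows that each step preserves viability with probability at least $q$. Nothing is assumed about a doomed subtree except its depth.

Let $N(w)$ be the smallest query budget with which a sampler, given $w$, generates an optimal leaf with probability at least $1/2$ on every task obeying $w$.

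## 3 REGRET-BASED FEEDBACK UNDER DELAYED FAILURE

### 3.1 From Delay to Sampling Cost

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C=C(q,\varepsilon)$ such that every delay profile satisfies*

$$\max\Big\{H,\ \tfrac12e^{L}\Big\}\ \le\ N(w)\ \le\ C\min\Big\{H^{C}e^{(1+\varepsilon)L},\ H^{1+\varepsilon}e^{CL}\Big\}.$$

*The lower bound holds even for samplers that know $\pi$ and may choose their actions.*

For a sequence of profiles with $H\to\infty$, the theorem gives three conclusions:

- $N(w)$ is polynomial in $H$ if and only if $L=O(\log H)$.
- If $L=o(\log H)$, then $N(w)=H^{1+o(1)}$.
- If $L/\log H\to\infty$, then $N(w)=e^{(1+o(1))L}$.

**Stationary delays.** Call $w$ *stationary* if $w(s,t)$ depends only on $t-s$. For example, fix $\alpha>0$ and a positive integer delay $\Delta$ with tail $F(d)=\mathbb P(\Delta\ge d)$. Set $w(s,t)=\log(1+\alpha F(t-s))$, taking $q\le1/(1+\alpha)$. Concavity of the logarithm gives

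$$\log(1+\alpha)\,\mathbb E\min\{\Delta,H\}\ \le\ L\ \le\ \alpha\,\mathbb E\min\{\Delta,H\}.$$

Table 1 lists the resulting costs. With mistake odds $\alpha$ at all $H$ steps, an independent rollout succeeds with probability $(1+\alpha)^{-H}$ in every row.

| Delay | Load $L$ | Minimax cost |
|---|---|---|
| Finite mean | $O(1)$ | $H^{1+o(1)}$ |
| $F(d)=1/d$ | $\alpha\log H+O(1)$ | $H^{\Theta(1)}$ |
| $F(d)=d^{-b}$, $0<b<1$ | $(1+o(1))\frac{\alpha}{1-b}H^{1-b}$ | $\exp\big((1+o(1))\frac{\alpha}{1-b}H^{1-b}\big)$ |
| $\Delta=H$ | $H\log(1+\alpha)$ | $(1+\alpha)^{(1+o(1))H}$ |

Table 1: **Sampling cost under stationary delays.**

A stationary profile need not be known in advance.

**Corollary 1.** *There is a sampler, given only $H$ and $q$, with the following guarantee. If the task obeys some stationary profile of load $L$, then with probability at least $1/2$ the sampler generates an optimal leaf within $(2He^L)^{O(1)}$ queries.*

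### 3.2 A Nested Sampler

**Survival tests.** For the analysis, extend every optimal leaf by a single-action path to depth $H+1$, and set $w(s,H+1):=0$. Then $h(\xi)$ is always the largest depth below $\xi$, and (1) holds for all $t\le H+1$. Runs on the original and extended trees coincide until the first optimal leaf is generated. The sampler therefore need not recognize optimal leaves: it records the largest return it sees.

A *test* for the window $[s,t]$ receives a prefix of depth $s$. It has three properties:

- It never exceeds its query budget.
- It accepts only after exhibiting a descendant of depth $t$.
- It accepts every viable input with probability at least $1/2$.

The window $[s,s]$ has a trivial test with budget zero. Our goal is a test for $[0,H+1]$.

**Building long tests from short ones.** Define

$$\mu(u,r):=w(u,r)-w(u,r+1)\ge0\qquad(u<r\le H).$$

This is the weight that the profile assigns to mistakes at step $u$ with reach $r$. A test for $[u+1,r+1]$ always rejects such a mistake.

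To cross $[s,t]$, we walk to an intermediate depth $m$ and then run the test for $[m,t]$. During the walk, shorter tests filter out mistakes that are cheap to expose. The remaining mistakes are handled by restarting.

**Lemma 1** (Filtering)**.** *For every $\theta\in(0,1)$ there is a constant $C_0=C_0(q,\theta)\ge1$ with the following property. Let $0\le s<m\le t\le H+1$. Suppose each window $[s',t']\subseteq[s+1,t]$ has a test with budget $T(s',t')$. Suppose also that $T$ is monotone under inclusion, equals zero when $s'=t'$, and is at least one otherwise. Choose integer cutoffs $\rho_u\in[u+1,t]$ for $s\le u<m$, and put*

$$M:=\sum_{u=s}^{m-1}w(u,\rho_u),\qquad \Psi:=\sum_{u=s}^{m-1}\ \sum_{r=u+1}^{\rho_u-1}\mu(u,r)\,T(u+1,r+1)^\theta .$$

*Then $[s,t]$ has a test whose budget $B$ satisfies*

$$B^\theta\ \le\ C_0\,e^{M}\big(m-s+\Psi+T(m,t)^\theta\big).\tag{2}$$

Mistakes beyond the cutoffs enter (2) exponentially, while the others enter additively. It is essential that $C_0$ does not depend on $H$. Even a factor of $\log H$ in each of $\log H$ nested applications would give a superpolynomial bound.

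**Allocating the budget.** For $\beta>0$, define the potential

$$Z(s,t):=\sum_{r=s}^{t-1}e^{\beta L(s,r)}.$$

Let $z=Z(s,t)$ and fix $0<y\le x<1$. The sampler walks until the potential of the remaining window is at most $xz$. It sets the cutoffs so as to filter mistakes whose tests have potential at most $yz$.

**Proposition 1.** *Let $\theta\in(0,1)$, $p\ge1$, $\beta>0$ and $0<y\le x<1$ satisfy*

$$\frac{C_0}{q}\,\exp\!\Big(\frac{1-x}{\beta y}\Big)\Big[\frac{(1-x)\,y^{p-1}}{\beta}+x^p\Big]<1.\tag{3}$$

*Then there is $\kappa\ge1$, depending only on these parameters and $q$, such that every window has a test with budget*

$$T(s,t):=\big(\kappa Z(s,t)^p\big)^{1/\theta}.$$

The two upper bounds in Theorem 1 correspond to two solutions of (3). One has $p=1$ and large $\beta$. The other has small $\beta$ and $\beta p$ slightly above one. All budgets and checkpoints are computed explicitly from $w$.

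### 3.3 From Sampled Maxima to Step-Level Credit

Let $\overline N$ denote the upper bound in Theorem 1. The notation $\widetilde O$ hides factors polylogarithmic in $H$ and $1/\delta$, and in part (c) also in $K\log|\Pi|$.

**Corollary 2.** *Suppose that each task obeys $w$, has returns in $\{0,1\}$, and has optimal return one. Each of the following holds with probability at least $1-\delta$.*

*(a) For any given prefix and action, maximum backups over $\widetilde O(\overline N)$ sampled steps give exactly $A^\star(\xi,a)$.*

*(b) For any given failed trajectory, $\widetilde O(\overline N)$ queries identify the action that first made success unreachable.*

*(c) Suppose there are at most $K$ actions per prefix. Let $\Pi$ be a finite class of deterministic policies, one of which makes no mistake at any viable prefix of any task. Then, on any sequence of tasks, a learner fails at most $K\log|\Pi|$ times and uses $\widetilde O(\overline N)$ queries after each failure.*

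## 4 COMPARISON IN A FINITE TREE-STRUCTURED MDP

We compare Theorem 1 with two common ways of constructing rollout trees.

A *prescribed tree* fixes its shape, possibly at random, before sampling. It fills each node with one query and discards the nodes below terminal prefixes. This class includes independent rollouts, branching at fixed depths, and the recursive $b$-way branching used in the finite-tree experiments of Anonymous (2027).

*Sequential Monte Carlo* (SMC) proceeds one depth at a time with at most $n$ particles. Each new particle independently picks a uniformly random nonterminal particle of the preceding depth and samples a child.

**Definition 2** (Delayed Hard-Safe tree)**.** *Fix an integer $D\ge2$, $H=2D^2$ and $c\in(0,1)$. At a viable prefix of depth $s<H$, the policy takes the correct action with probability $1/2$. With probability $1/(2D)$ it takes* Safe*, which starts a single-action path. This path ends with return $c$ at the first multiple of $2D$ that is at least $s+1$. The remaining action terminates with return zero. Taking $H$ correct actions yields return one.*

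This task obeys the stationary profile with $w(s,s+1)=\log2$, with $w(s,t)=\log(1+1/D)$ for $2\le t-s\le2D$, and with $w(s,t)=0$ otherwise. Its load is below $3$, so Theorem 1 gives cost $O(H^{1+\varepsilon})$.

**Proposition 2.** *In the delayed Hard-Safe tree, a prescribed tree that finds the optimal leaf with probability at least $1/2$ uses at least $4^D/(4D)$ queries in expectation. An SMC run with $n\le(5/4)^{D-1}/6$ finds it with probability at most $(5/6)^D$.*

Thus prescribed trees need $e^{\Omega(\sqrt H)}$ queries, and SMC needs that many particles or restarts. Both spend their budget on Safe continuations, which temporarily survive more reliably than correct ones.

## AI USAGE

This paper, including its proofs, was written by an AI system.

## A DEFERRED LIMITATIONS

The results concern deterministic tasks with resets and a fixed sampling policy. The profile must hold at every viable prefix, and a nonstationary profile must be supplied to the sampler. We do not determine the cost when difficult steps occur at unknown positions that vary between trajectories.

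Reach is defined by the longest continuation of a mistake. A task that never terminates early therefore has large load, unless a checker that never rejects viable prefixes is used to end episodes.

The constants are large, and when $L=\Theta(\log H)$ we do not identify the degree of the polynomial. Corollary 2(c) analyzes an elimination learner and does not establish convergence of clipped policy-gradient training.

## B DEFERRED CONCLUSION

With resets, the exponential cost of finding an optimal continuation is determined by the mistakes that can be pending together. Nested survival tests attain this cost for every delay profile, with the optimal exponent whenever either the load or the logarithm of the horizon dominates. This identifies when the feedback used by **RegPO** can be computed with polynomially many environment steps.

## C EXTENDED RELATED WORK

**Tree-Structured Rollouts.** Tree-GRPO (Ji et al., 2026) shares prefixes among rollouts. EPIG-Tree (Khomich et al., 2026) allocates branches to reduce gradient variance. Anonymous (2027) introduces **RegPO** and the Hard-Safe tree. Proposition 14 of that paper bounds the error of sampled maxima for independent continuations. We study the best achievable cost over all adaptive tree constructions.

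**Search by Survival.** The closest earlier theory is "go with the winners" (Aldous & Vazirani, 1994), which also observes only termination. It finds a deepest leaf in time polynomial in the depth and an imbalance parameter. That parameter is large when a small fraction of the survivors accounts for all later survival. In Definition 2, this fraction is $e^{-\Omega(D)}$ although the load is constant. Conversely, a tree can have small imbalance and large load, so neither guarantee contains the other.

**Verifiers and Backtracking.** Botta et al. (2025) study generation with a verifier that decides whether a prefix can be completed, which corresponds to immediate detection. Rohatgi et al. (2025) allow an approximate value function and give guarantees in terms of its multiplicative error. Wolf et al. (2026) analyze reflections that point to incorrect nodes, including delayed reflections. In our setting, there is no value estimate, and a failure does not identify the responsible step.

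**Algorithmic Ingredients.** Testing a step by growing a short surviving continuation appears in recoil growth (Consta et al., 1999). Recursively calling a weaker search appears in nested Monte Carlo search (Cazenave, 2009). Checking and rewinding at several scales appears in interactive coding (Schulman, 1992), and time-outs with restarts were analyzed by Luby et al. (1993). We use all four ideas. Our contributions are the horizon-independent inequality (2), the potential argument, and the characterization by load.

## D THEORETICAL DETAILS AND PROOFS

### D.1 Proof of Lemma 1

In this proof, $O(\cdot)$ hides constants depending only on $q$ and $\theta$.

**Levels.** Fix $\eta\in(0,1/20]$ with $e^{10\eta}<1/\theta$. Put

$$B_1:=\big(m-s+\Psi+T(m,t)^\theta\big)^{1/\theta}\ge1,\qquad B_k:=2^{1-k}B_1,\qquad \delta_k:=\eta/k^2 .$$

Let $J$ be the last index with $B_J\ge1$. For $1\le k\le J+1$ and $s\le u<m$, define the lookahead

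$$r_k(u):=\max\{r\in[u+1,t]:T(u+1,r)\le B_k\}.$$

It is nondecreasing in $u$ and nonincreasing in $k$, and $r_{J+1}(u)=u+1$.

For a set $I$ of steps, write $M_k(I):=\sum_{u\in I}w(u,r_k(u))$. Let $M_k$ be this sum over all steps $s,\dots,m-1$. If $r_k(u)\le r<\rho_u$, then $T(u+1,r+1)>B_k$. Hence

$$M_k\ \le\ M+\Psi/B_k^\theta\ \le\ M+2^{\theta(k-1)}.\tag{4}$$

**Blocks.** Let $\mathcal P_0$ consist of the single block $\{s,\dots,m-1\}$. For $1\le k\le J$, obtain $\mathcal P_k$ by splitting each block of $\mathcal P_{k-1}$ from left to right. Each piece $I$ is the longest possible interval that is either a singleton or satisfies $M_{k+1}(I)\le\delta_k^2$. Let $\mathcal P_{J+1}$ consist of singletons.

Two consecutive pieces of the same parent have combined $M_{k+1}$-weight greater than $\delta_k^2$. By (4),

$$|\mathcal P_k|\ \le\ 1+\sum_{i=1}^k\frac{2M_{i+1}}{\delta_i^2}\ \le\ 1+2k^5\eta^{-2}\big(M+2^{\theta k}\big)\qquad(k\le J).\tag{5}$$

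**Moves.** For $I\in\mathcal P_k$ with last step $j$, a *level-$k$ move* advances a prefix across $I$. At level $J+1$, it is one query. At level $k\le J$, it repeats the following iteration from its starting prefix, with fresh randomness, until a candidate is accepted.

1. *Propose.* If $I$ is a singleton, sample a child. Otherwise, run the level-$(k+1)$ moves across the sub-blocks of $I$ in order. Abandon this proposal if it would exceed $c'/\delta_k$ queries, where $c'$ is defined below.
2. *Check.* If the proposal was completed, run the test for $[j+1,r_k(j)]$ on its endpoint $\lceil\log_2(1/\delta_k)\rceil$ times. Accept the endpoint if any run accepts.

An attempted query at a terminal prefix is charged as a query and abandons the current proposal. A move begun at a doomed prefix may never finish, but an enclosing query limit will stop it.

A check rejects a viable candidate with probability at most $\delta_k$. It costs at most $\chi_k:=\lceil\log_2(1/\delta_k)\rceil B_k$. Let $n_i(I)$ be the number of blocks of $\mathcal P_i$ inside $I$, and define

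$$g_k:=\exp\Big(6\sum_{i=k}^J\delta_i\Big)\le e^{10\eta}<2,\qquad c_k(I):=\frac{g_k}{q}\Big(|I|+\sum_{i=k}^J\chi_i\,n_i(I)\Big).$$

In step 1, $c'$ is the sum of $c_{k+1}(I')$ over the sub-blocks $I'$ of $I$.

**Claim.** *A level-$k$ move begun at a viable prefix uses at most $c_k(I)$ queries in expectation. Its output $\xi'$ satisfies $h(\xi')\ge r_k(j)$. Moreover, for $r_k(j)\le r\le H+1$,*

$$\mathbb P\big(\xi'\text{ is doomed and }h(\xi')\ge r\big)\ \le\ 1-\exp\Big(-g_k\sum_{u\in I}w(u,r)\Big).\tag{6}$$

Taking $r=r_k(j)$ and using $r_k(u)\le r_k(j)$, the claim implies

$$\mathbb P(\xi'\text{ is viable})\ge e^{-g_kM_k(I)}.\tag{7}$$

The bound on $h(\xi')$ is immediate at level $J+1$ and follows from the check at every other level. We prove the other assertions by downward induction on $k$.

*Singleton blocks.* Let $v\ge q$ be the probability of sampling a viable child. Let $\nu$ be the probability of sampling a doomed child of reach at least $r$. By (1), $\nu/v\le e^{w(j,r)}-1$.

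At level $J+1$, the cost is one and $\nu\le\nu/(v+\nu)\le1-e^{-w(j,r)}$, as required.

At level $k\le J$, each iteration accepts a viable child with probability at least $(1-\delta_k)v$. The expected cost is therefore at most $(1+\chi_k)/((1-\delta_k)q)\le c_k(I)$. The probability in (6) is at most $\zeta/(1+\zeta)$, where

$$\zeta:=\frac{\nu}{(1-\delta_k)v}\ \le\ g_k\big(e^{w(j,r)}-1\big)\ \le\ e^{g_kw(j,r)}-1 .$$

The last inequality follows from convexity and $g_k\ge1$. This proves (6).

*Longer blocks.* Write $\delta=\delta_k$, so that $M_{k+1}(I)\le\delta^2$. Consider a proposal without its query limit, stopped at its end or at the first doomed output of a sub-move. By induction, its cost $W$ has mean at most $c'$. By (7) and a union bound, a doomed output occurs with probability at most $g_{k+1}M_{k+1}(I)\le2\delta^2$.

Markov's inequality gives $\mathbb P(W>c'/\delta)\le\delta$. An actual iteration therefore accepts a viable endpoint with probability at least

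$$1-2\delta^2-\delta-\delta\ \ge\ 1-3\delta.$$

The actual proposal costs at most $W$ if no doomed output occurs, and at most $c'/\delta$ otherwise. Its expected cost is thus at most $(1+2\delta)c'$. Iterations are independent and identically distributed, so the expected cost of the move is at most

$$\frac{(1+2\delta)c'+\chi_k}{1-3\delta}\ \le\ e^{6\delta}(c'+\chi_k)\ \le\ c_k(I).$$

Now let $S:=\sum_{u\in I}w(u,r)$, and note that $S\le M_{k+1}(I)\le\delta^2$. Suppose an iteration accepts a doomed endpoint of reach at least $r$. The first doomed output of a sub-move lies on the path to this endpoint, so it also has reach at least $r$. That sub-move began at a viable prefix, and $r$ is at least its lookahead. By (6) at level $k+1$, the event has probability at most $g_{k+1}S$ in one iteration.

The probability in (6) is therefore at most $\sigma:=g_{k+1}S/(1-3\delta)\le\delta$. Finally,

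$$-\log(1-\sigma)\ \le\ \frac{g_{k+1}S}{(1-3\delta)(1-\delta)}\ \le\ g_kS .$$

This proves the claim.

**The test for $[s,t]$.** From a viable input, run the level-one moves across $\mathcal P_1$ in order. Let $\mathcal E$ be the event that all their outputs are viable, and let $W$ be their total cost. Put $c:=\sum_{I\in\mathcal P_1}c_1(I)$. By (5),

$$c\ \le\ \frac2q\Big(m-s+\sum_{k=1}^J\chi_k|\mathcal P_k|\Big)=O\big((1+M)B_1\big),\tag{8}$$

because $\sum_{k\ge1}k^5\log(k+1)\,2^{-(1-\theta)k}$ converges.

Each block of $\mathcal P_1$ has $M_1(I)\le\max\{\delta_1^2,\log(1/q)\}=\log(1/q)$. By (7), its move preserves viability with probability at least $q^2$. Conditional on doing so, its cost $W_I$ has mean at most $c_1(I)/q^2$.

Put $\lambda:=q^2/c$. For every viable starting prefix, Jensen's inequality gives

$$\mathbb E\big[e^{-\lambda W_I}\mathbf 1\{\text{the output is viable}\}\big]\ \ge\ \exp\big(-g_1M_1(I)-c_1(I)/c\big).$$

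Conditioning successively on the blocks yields $\mathbb E[e^{-\lambda W}\mathbf 1_{\mathcal E}]\ge e^{-g_1M_1-1}$. With $W_0:=(g_1M_1+2)/\lambda$, it follows that

$$\mathbb P(\mathcal E,\ W\le W_0)\ \ge\ e^{-g_1M_1-1}-e^{-\lambda W_0}\ \ge\ e^{-g_1M_1-2}.$$

An *attempt* runs these moves with a limit of $W_0$ queries. If they finish, it runs the test for $[m,t]$ on their output. On a viable input, an attempt accepts with probability at least $\frac12e^{-g_1M_1-2}$.

Make $\lceil2e^{g_1M_1+2}\rceil$ independent attempts and accept if any of them accepts. This is a test for $[s,t]$. Using (8), $M_1\le M+1$ and $T(m,t)\le B_1$, its budget is

$$O\big((1+M)^2e^{g_1M}B_1\big)=O\big(e^{M/\theta}B_1\big),$$

since $g_1\le e^{10\eta}<1/\theta$. Raising this bound to the power $\theta$ proves (2). □

### D.2 Proof of Proposition 1

For $u<t$, we have $L(u,u)=0$ and $L(u,r)=w(u,r)+L(u+1,r)$ when $r>u$. Therefore

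$$\begin{aligned}Z(u,t)-Z(u+1,t)&=1+\sum_{r=u+1}^{t-1}\big(e^{\beta w(u,r)}-1\big)e^{\beta L(u+1,r)}\\&\ge\ \beta\sum_{r=u+1}^{H}\mu(u,r)\,Z\big(u+1,\min\{r+1,t\}\big).\end{aligned}\tag{9}$$

The inequality uses $e^{\beta w}-1\ge\beta w$, the identity $w(u,r)=\sum_{r'=r}^H\mu(u,r')$, and an exchange of sums.

In particular, $Z$ is monotone under inclusion. Also $Z(s,s)=0$ and $Z(s,t)\ge t-s$. Hence the proposed function $T$ has the monotonicity and normalization required by Lemma 1.

Since (3) is strict, we can choose $\kappa\ge1$ such that

$$\frac{C_0}{q}\exp\!\Big(\frac{1-x}{\beta y}\Big)\Big[\frac1\kappa+\frac{(1-x)y^{p-1}}{\beta}+x^p\Big]\le1.\tag{10}$$

We construct the tests by induction on $t-s$. The case $s=t$ is trivial.

For $s<t$, put $z:=Z(s,t)$. Let $m$ be the smallest index in $(s,t]$ with $Z(m,t)\le xz$. Then $Z(m-1,t)>xz$, so summing (9) gives

$$\sum_{u=s}^{m-2}\ \sum_{r=u+1}^H\mu(u,r)\,Z\big(u+1,\min\{r+1,t\}\big)\ \le\ \frac{(1-x)z}{\beta}.\tag{11}$$

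For $s\le u\le m-2$, let $\rho_u$ be the largest $r\in[u+1,t]$ with $Z(u+1,r)\le yz$. Since $Z(u+1,t)>xz\ge yz$, we have $\rho_u<t$. Set $\rho_{m-1}:=m$.

Every term of (11) with $r\ge\rho_u$ has potential greater than $yz$. Step $m-1$ contributes at most $\log(1/q)$ to $M$. Thus

$$M\le\log(1/q)+\frac{1-x}{\beta y}.$$

Every term with $r<\rho_u$ satisfies $T(u+1,r+1)^\theta\le\kappa(yz)^{p-1}Z(u+1,r+1)$. Step $m-1$ contributes nothing to $\Psi$. Using (11) again,

$$\Psi\le\kappa z^p\,\frac{(1-x)y^{p-1}}{\beta}.$$

Finally, $m-s\le z^p$ and $T(m,t)^\theta\le\kappa x^pz^p$. All windows inside $[s+1,t]$ have tests by induction. Lemma 1 and (10) now give a test for $[s,t]$ with $B^\theta\le\kappa z^p$. □

### D.3 Proof of Theorem 1

**Upper bounds.** A test for $[0,H+1]$ accepts only after generating an optimal leaf. Since $Z(0,H+1)\le(H+1)e^{\beta L}$, every solution of (3) gives

$$N(w)\le\kappa^{1/\theta}(H+1)^{p/\theta}e^{\beta pL/\theta}.\tag{12}$$

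Put $\gamma:=\sqrt{1+\varepsilon}$ and $\theta:=1/\gamma$.

First take $p=1$, $\beta>2eC_0/q$ and $x=y=1/\beta$. The left side of (3) is at most $2eC_0/(q\beta)<1$. Then (12) is at most $CH^{1+\varepsilon}e^{CL}$.

Next take $y=\gamma^{-1/2}$, $p=\gamma/\beta$ and $x=1-R\beta$. Here $R>0$ is a constant large enough that $(C_0/q)e^{R(\sqrt\gamma-\gamma)}<1$. For small $\beta$, we have $p\ge1$ and $y\le x<1$. The left side of (3) is at most

$$\frac{C_0}{q}\,e^{R\sqrt\gamma}\big[Ry^{p-1}+e^{-\gamma R}\big].$$

Since $y^{p-1}\to0$ as $\beta\to0$, this is below one for a sufficiently small constant $\beta$. As $\beta p/\theta=1+\varepsilon$, the bound (12) is at most $CH^Ce^{(1+\varepsilon)L}$.

**Lower bounds.** A single path of length $H$ obeys every profile, so $N(w)\ge H$.

Choose $t\ge1$ with $L(0,t)=L$. Take a complete $K$-ary tree of depth $t$ with the uniform policy. At each node of depth $s<t$, independently mark a uniformly random set of $\lceil Ke^{-w(s,t)}\rceil$ actions. A leaf has return one if all its actions are marked, and zero otherwise.

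Every doomed prefix has reach $t$. For $t'\le t$, condition (1) follows from $w(s,t')\ge w(s,t)$. For $t'>t$, it holds because only viable children have reach at least $t'$. Thus every realization obeys $w$.

Until it generates a return-one leaf, a sampler behaves exactly as it does on the tree whose returns are all zero. With budget $B$, that run generates at most $B$ leaves, independently of the marks. The average success probability is therefore at most

$$B\prod_{s<t}\frac{\lceil Ke^{-w(s,t)}\rceil}{K}.$$

This must be at least $1/2$ for every $K$. Letting $K\to\infty$ gives $B\ge e^L/2$. The argument also applies when the sampler chooses its actions. □

### D.4 Proofs of the Corollaries

*Proof of Corollary 1.* Write the stationary profile as $w(d)$, so that $L=\sum_{d=1}^Hw(d)$. Let $J:=\lfloor\log_2H\rfloor+1$ and $k_j:=\lceil2^jw(2^j)\rceil$ for $0\le j<J$.

The sequence $k_j2^{-j}$ is nonincreasing. Indeed, $k_j2^{-j}$ is a multiple of $2^{-j-1}$ that is at least $w(2^{j+1})$. Define

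$$w'(d):=\min\{\log(1/q),\ k_j2^{-j}\}\qquad(2^j\le d<2^{j+1}).$$

This is a profile with $w'\ge w$, so the task obeys it. Its load is at most $\sum_jk_j$, and monotonicity of $w$ gives $\sum_jk_j\le2L+J$.

Enumerate the nonnegative integer sequences with $k_j2^{-j}$ nonincreasing, in order of their sum. For each, run the sampler of Theorem 1 with $\varepsilon=1$. At most $2^{n+J}$ sequences have sum at most $n$. The run for $w'$ is therefore completed within $(2He^L)^{O(1)}$ queries in total. □

*Proof of Corollary 2.* Every test for $[s,H+1]$ has budget at most $\overline N$. Run it $\lceil\log_2(1/\delta')\rceil$ times from a prefix and record the largest return seen, using zero if no leaf is seen. The result is zero for a doomed prefix. For a viable prefix, it is one with probability at least $1-\delta'$.

Applying this procedure to $\xi$ and $\xi a$ proves (a). The viable prefixes of a trajectory form an initial segment, so bisection and a union bound prove (b).

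For (c), use the halving method of Littlestone (1988). Act by plurality vote among the remaining policies. After a failure, locate the mistake by (b) and delete every policy that takes this action at this prefix. When the location is correct, at least a $1/K$ fraction of the policies is deleted and the mistake-free policy remains. This can happen at most $K\log|\Pi|$ times. A union bound over the first $\lfloor K\log|\Pi|\rfloor+1$ searches completes the proof. □

### D.5 Proof of Proposition 2

**Prescribed trees.** Let $n'$ be the expected number of depth-$2D$ nodes in the shape. Each is viable with probability $4^{-D}$, so success probability $1/2$ requires $n'\ge4^D/2$. Each is generated whenever its first action is Safe, which has probability $1/(2D)$. The expected cost is therefore at least $n'/(2D)\ge4^D/(4D)$.

**SMC.** Divide the horizon into $D$ stages of length $2D$. Condition on a viable particle being present at the start of a stage. For $0\le j<2D$, let $X_j$ be the viable fraction of the nonterminal particles after $j$ steps of the stage. Set $X_j=0$ if there are none.

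A new particle is viable with probability $X_j/2$. Before the last step of the stage, it is nonterminal with probability $1-X_j/2+X_j/(2D)$. New particles are conditionally independent and identically distributed, so

$$\mathbb E[X_{j+1}\mid\text{past}]\ \le\ \frac{X_j}{2-X_j+X_j/D}\ \le\ \frac{X_j}{1+1/D}.$$

Thus $X_j$ is a nonnegative supermartingale with $\mathbb EX_D\le1/2$. By the maximal inequality, the probability that $X_j\ge3/4$ for some $j\ge D$ is at most $2/3$.

While $X_j<3/4$, the first bound is at most $\frac45X_j$. A positive value of $X_{2D-1}$ is at least $1/n$. Markov's inequality therefore gives

$$\mathbb P(X_{2D-1}>0)\ \le\ \frac23+n\Big(\frac45\Big)^{D-1}\le\ \frac56 .$$

Finding the optimal leaf requires a viable particle to survive all $D$ stages, which has probability at most $(5/6)^D$. □
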